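# Difference-in-Differences without an Externally Valid Proxy: An Exact Identification Criterion under Latent Confounding and Outcome Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

When the control arm of a trial crosses over to treatment, its long-term mean outcome must be recovered from external controls. Proximal difference-in-differences does this under latent confounding and outcome drift. It requires a proxy whose law, given the confounder, is the same in both studies. We determine what is identified without such a proxy.

We assume parallel trends given latent factors over $T$ trial visits and the extension visit, positivity, and a complete proxy in the external data only. The errors are martingale differences whose laws may differ freely between studies. At every law with common latent support, continuous patient levels and positive continuous error densities, the long-term mean is identified if and only if there is a bridge function that is affine in each visit separately.

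For generic latent trend types, such a bridge exists exactly when there are at most $\binom{T}{\lfloor T/2\rfloor}$ types. Linear bridges allow only $T$. The threshold stays exponential under a fixed number of known time-varying drift profiles and a fixed range of serial dependence. For a continuous confounder of fixed dimension with generic polynomial effects of degree $q$, order $\log q$ visits are necessary and sufficient. For bounded outcomes and generic types up to the threshold, $T$ further external visits replace the remaining proxy, and an explicit estimator converges at the parametric rate.

## 1 Introduction

### 1.1 Background

An open-label extension follows the participants of a randomized controlled trial (RCT) after the control arm has switched to treatment. The long-term control outcome is then missing, and an external control (EC) cohort is used in its place. The two cohorts may differ in latent prognosis. Taking part in a trial may also shift the outcome itself, which is called outcome drift.

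Park et al. [19] handle both problems. They assume *conditional parallel trend given latent factors* (CPTL): given the confounder $U$, the mean gap between the studies is constant in time. They adjust for $U$ with two proxies. One, $Z$, is needed only in the EC. The other, $W$, must be externally valid, meaning that its whole distribution given $U$ is the same in both studies.

The requirement on $W$ is hard to meet where drift is a concern. Raters, instruments and expectations that shift the outcome can shift other measurements too. Indeed, the Alzheimer's disease example in [19] takes $W$ to be the baseline value of the outcome scale. Differencing two visits removes the drift but does not give a valid $W$, because trials and routine records have different measurement noise.

This paper asks when CPTL over a fixed number of visits is enough without $W$.

### 1.2 Related Work and Limitations

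Table 1 compares the requirements of the closest approaches.

**Proximal Causal Inference.** Nonlinear bridge functions [17, 10, 19] rely on distributional validity of $W$. Park et al. name violations of the proxy assumptions as a direction for future work.

**Linear Factor Models.** Imbens, Kallus and Mao [15] use linear combinations of earlier outcomes as bridges, and later outcomes as instruments. This works for fixed $T$, but the extension mean must be a linear combination of the earlier means. We borrow their use of additional visits as instruments.

**Long Panels.** The guarantees in [4, 5, 6] require the number of periods to grow.

**Latent Class and Measurement Models.** The methods of [1, 2, 11, 16] restrict entire conditional distributions. In particular, logarithmically many measurements are known to identify a generic finite mixture when they are independent given the class [2]; see also [13]. Here levels, drifts and error laws vary freely among patients of the same type. The observed law is therefore not a finite mixture of that kind.

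**Moments of Random Effects.** Products of independent measurements are unbiased for products of means [14]. Arellano and Bonhomme [3] use limited serial dependence to identify moments of random coefficients, and Bonhomme [8] develops a general method for differencing out individual effects. Our sufficiency argument builds on these ideas. The new results are the converse, the sharp thresholds, and estimation up to the threshold.

**Table 1.** Requirements of selected methods. A check mark means that the requirement is imposed.

| Method | Externally valid $W$ | Linear factor structure | $T\to\infty$ | Restricted serial dependence |
|---|---|---|---|---|
| Park et al. [19] | ✓ | – | – | – |
| Imbens, Kallus and Mao [15] | – | ✓ | – | ✓ |
| Athey and Imbens [6] | – | – | ✓ | ✓ |
| This paper | – | – | – | for nonlinear bridges |

### 1.3 Contributions

The first three results hold under the drift, error, positivity and completeness assumptions of Section 2. Non-identification is proved at every regular law (Definition 3.2).

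- First, we give a necessary and sufficient condition for identification, stated in terms of the observed EC distribution (Theorem 3.3). The converse holds even when the errors are known to be independent given $U$.
- Second, we find the exact number of generic latent types that $T$ visits can accommodate. It is $\binom{T}{\lfloor T/2\rfloor}$ under CPTL with martingale-difference errors. With a fixed number $k$ of generic drift profiles it has order $2^T/T^{k/2}$ (Theorems 3.4 and 3.5).
- Third, under CPTL with martingale-difference errors, we obtain an exponential saving in visits for continuous confounders of fixed dimension with generic polynomial effects (Theorem 3.6).
- Finally, we give an estimator that uses only outcomes, for bounded outcomes and generic types up to the threshold. When the type means are randomly drawn, $K$ types require $O(\log K)$ visits and a number of patients polynomial in $K$ (Theorem 4.2).

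## 2 Statistical Framework

### 2.1 Problem Statement

Let $S=1$ denote the RCT control arm and $S=0$ the EC. Write $Y=(Y_1,\dots,Y_T)$ for the trial-period outcomes and $Y_0$ for the extension outcome under continued control. We observe $(Z,Y,Y_0)$ in the EC and $Y$ in the RCT. The target is
$$\tau=\mathbb E[Y_0\mid S=1].$$
Outcomes under treatment are left unrestricted and play no role. We suppress baseline covariates, so all statements may be read within a covariate stratum. In the RCT we set $Z$ equal to a constant.

The confounder $U$ takes values in an arbitrary standard Borel space. Define the latent means
$$M_t=\mathbb E[Y_t\mid U,S],\qquad M=(M_1,\dots,M_T),\qquad \bar M=(M_0,M).$$
Write $\bar M^s(U)$ for the value of $\bar M$ in study $s$.

### 2.2 Outcome Drift and Measurement Errors

**Assumption 2.1 (Drift).** A subspace $B\subseteq\mathbb R^T$ of dimension $k\ge1$ and a linear map $\ell:\mathbb R^T\to\mathbb R$ are known. Almost surely in the RCT,
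$$\bar M^1(U)-\bar M^0(U)\in\bar B:=\{(\ell(b),b):b\in B\}.$$

We use the name CPTL for the case $B=\operatorname{span}(\mathbf 1)$ and $\ell(y)=y_T$. This is the multi-visit form of CPTL that [19] uses for its falsification test. Larger spaces allow time-varying drift, such as a patient-specific linear trend.

A patient's **type** is the coset $\bar M+\bar B$. Under CPTL, the type is the shape of the mean trajectory with its level ignored.

**Assumption 2.2 (Errors).** The outcomes have finite moments of order $2T$. For a known lag $g\in\{0,\dots,T-1\}$,
$$\mathbb E[Y_t\mid U,S,Z,Y_1,\dots,Y_{t-g-1}]=M_t\quad(1\le t\le T),\qquad \mathbb E[Y_0\mid U,S,Z]=M_0 .$$

For $g=0$ the errors are martingale differences. For $g=T-1$ their serial dependence is unrestricted. In every case their laws may depend on the patient, the visit and the study. This assumption is not implied by those of [19]. In particular, it excludes $Z$ from each outcome mean, and not only from the trend.

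**Assumption 2.3 (Positivity and completeness).**

(i) The RCT law of $U$ is absolutely continuous with respect to its EC law.

(ii) If $v(\bar M)$ is square-integrable in the EC and $\mathbb E[v(\bar M)\mid Z,S=0]=0$, then $v(\bar M)=0$ almost surely in the EC.

We say that $\tau$ is *identified* at a law if every law satisfying Assumptions 2.1–2.3 with the same observed distribution has the same $\tau$.

## 3 Nonparametric Identification

Call $A\subseteq\{1,\dots,T\}$ *separated* if any two of its elements differ by more than $g$. Define
$$\mathcal P=\operatorname{span}\Big\{\prod_{t\in A}y_t: A\text{ separated}\Big\}.$$
For $g=0$, these are the polynomials that are affine in each coordinate separately. For $g=T-1$, they are the affine functions.

**Definition 3.1 (Bridge function).** A *bridge* is an $h\in\mathcal P$ such that
$$\mathbb E[\,Y_0+\ell(b)-h(Y+b)\mid Z,S=0\,]=0\qquad\text{for every }b\in B.\tag{1}$$

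Equation (1) has finitely many unknowns and involves only observed EC variables.

**Definition 3.2 (Regular law).** A law is *regular* if the following hold.

- (R1) The laws of $U$ in the two studies are mutually absolutely continuous.
- (R2) In the RCT, conditionally on the type, $\bar M$ has a Lebesgue density on its coset.
- (R3) In the RCT, $Y$ takes values in $I^T$ for an open interval $I$. Given $U$, it has a continuous, strictly positive density there.

Under CPTL, (R2) says that patient levels vary continuously within each type. Nondegenerate Gaussian errors satisfy (R3).

**Theorem 3.3 (Identification criterion).** *Suppose Assumptions 2.1–2.3 hold.*

*(i) If a bridge $h$ exists, then $\tau$ is identified and $\tau=\mathbb E[h(Y)\mid S=1]$.*

*(ii) At a regular law with no bridge, $\tau$ is not identified. Every value in an open interval around $\tau$ arises from a law with the same observed distribution and the same EC law of $(U,Z,Y,Y_0)$.*

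*(iii) Suppose in (ii) that $g=0$ and that the RCT outcomes are independent given $U$. Then the alternative laws can be chosen to have this property too, after a finite label is added to $U$.*

Part (ii) holds at every regular law, and it holds even if $U$ is observed in the EC. No other feature of the data can therefore make up for the absence of a bridge. Taking $g=T-1$ shows that affine bridges are the complete answer under unrestricted serial dependence.

We next ask how much confounding a bridge can absorb. Define
$$\mathcal H=\{d\in\mathcal P: d(y+b)=d(y)\text{ for all }y\in\mathbb R^T,\ b\in B\},\qquad \kappa=\dim\mathcal H .$$

**Theorem 3.4 (Sharp threshold).** *Suppose Assumptions 2.1–2.3 hold and the EC consists of $K$ types $\bar\mu^1+\bar B,\dots,\bar\mu^K+\bar B$, each of positive probability. For Lebesgue-almost every $(\bar\mu^1,\dots,\bar\mu^K)$:*

*(i) if $K\le\kappa$, then $\tau$ is identified at every such law, by a bridge $\ell+d$ with $d\in\mathcal H$;*

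*(ii) if $K>\kappa$, then no bridge exists, and $\tau$ is identified at no such law that is regular.*

The exceptional set involves only the type means. Levels, drifts, type frequencies and error laws need not be generic.

**Theorem 3.5 (Size of the threshold).**

*(i) Under CPTL with $g=0$,*
$$\kappa=\binom{T}{\lfloor T/2\rfloor}.$$

*(ii) Let $g=0$. There are positive constants $c_k,C_k$, depending only on $k$, such that $\kappa\ge c_k2^T/T^{k/2}$ for every $B$ of dimension $k$, and $\kappa\le C_k2^T/T^{k/2}$ for almost every such $B$.*

*(iii) For fixed $g$ and $k$, uniformly in $B$, we have $\log\kappa=T\log\lambda_g+O(\log T)$. Here $\lambda_g>1$ solves $\lambda^{g+1}=\lambda^g+1$.*

*(iv) For $g=T-1$, we have $\kappa=T+1-k$.*

In case (i), $\mathcal H$ is the classical space of harmonic multilinear polynomials, whose dimension is well known [12]. It is spanned by the constant and by the products
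$$(y_{s_1}-y_{t_1})\cdots(y_{s_j}-y_{t_j})$$
in which all $2j$ visits are distinct. Differencing removes the drift, and using each visit at most once removes the noise.

The gain over linear bridges is not confined to discrete confounders.

**Theorem 3.6 (Continuous confounders).** *Suppose Assumptions 2.1–2.3 hold with CPTL and $g=0$. In the EC, let $M_t=P_t(\xi)+\beta$ for $0\le t\le T$. Here $\xi\in\mathbb R^r$ has a density, $r\ge1$, $\beta$ is an arbitrary patient level, and the $P_t$ are polynomials.*

*(i) Let $T\ge r+1$, and let $P_1,\dots,P_T$ be affine with gradients $f_t$. Suppose any $r+1$ of the vectors $(1,f_t)$ are linearly independent, and let $p\ge1$.*

- *If $T\ge r+p$, a bridge exists for every $P_0$ of degree at most $p$.*
- *If $T<r+p$, no bridge exists for almost every such $P_0$.*

*(ii) Let $q\ge2$. For almost every $(P_0,\dots,P_T)$ of degree at most $q$:*

- *a bridge exists if $T\ge 4r(r+1)\lceil\log_2q\rceil+2r$;*
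- *no bridge exists if $T<\log_2\binom{r+q}{r}$;*
- *no affine bridge exists if $T<\binom{r+q}{r}$.*

By Theorem 3.3, these are statements about identification at regular laws. For fixed $r$, part (ii) says that order $\log q$ visits are necessary and sufficient. Linear bridges need order $q^r$ visits.

## 4 Estimation from Outcomes Alone

We now take CPTL with $g=0$ and replace $Z$ by further EC visits. Completeness is not assumed in this section.

**Assumption 4.1.**

(i) The EC has $T$ further visits, with outcomes $Y'$. All outcomes lie in $[-1,1]$.

(ii) In each study, every outcome has its latent mean as its conditional mean given $U$, $S$ and all chronologically earlier outcomes.

(iii) There are $K\le\kappa=\binom{T}{\lfloor T/2\rfloor}$ vectors $(\mu_0^v,\mu^v,\mu'^v)\in[-1,1]^{2T+1}$. Each patient's latent means equal the corresponding entries of one such vector plus a patient-specific constant.

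(iv) The type probabilities $\pi^s_v$ in study $s$ satisfy $\pi^0_v>0$ and $\pi^1_v\le\Gamma\pi^0_v$.

Let $\phi(y)\in\mathbb R^\kappa$ list a basis of $\mathcal H$ whose coefficient vectors are orthonormal. Put
$$A=\mathbb E[\phi(Y')\phi(Y)^\top\mid S=0],\quad c=\mathbb E[\phi(Y')(Y_0-Y_T)\mid S=0],\quad a=\mathbb E[\phi(Y)\mid S=1].$$
Hats denote averages over independent i.i.d. samples of $n$ RCT controls and $N$ external controls. Let $\bar Y_T$ be the RCT sample mean of $Y_T$. Define
$$\hat\theta=\arg\min_\vartheta\ \|\hat A\vartheta-\hat c\|^2+\|\vartheta\|^2/N,\qquad \hat\tau=\bar Y_T+\hat a^\top\hat\theta .$$
This estimator needs neither $K$ nor estimates of the types.

Let $\Phi$ and $\Psi$ be the $K\times\kappa$ matrices with rows $\phi(\mu^v)^\top$ and $\phi(\mu'^v)^\top$. Let $\sigma$ be the smaller of their $K$th singular values, and put $\omega=\sqrt K/\sigma$.

**Theorem 4.2.** *Suppose Assumption 4.1 holds.*

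*(i) For almost every choice of type means, $\omega<\infty$. Whenever $\omega<\infty$,*
$$\mathbb E|\hat\tau-\tau|\le 8\cdot4^T\,\Gamma(1+\omega)^2\,(n^{-1/2}+N^{-1/2}).$$

*(ii) Suppose the entries of the type means are drawn independently from densities on $[-1,1]$ bounded by $1/\rho$, where $0<\rho\le1$. For any $\alpha\in(0,1)$, with probability at least $1-\alpha$ over this draw,*
$$\omega\le4\alpha^{-2}(256/\rho)^T .$$

*(iii) Let $\tilde A$ be $\hat A$ with its singular values below $N^{-1/4}$ set to zero. Put $\tilde\tau=\bar Y_T+\hat a^\top\tilde A^+\hat c$, where $+$ denotes the pseudoinverse. At a fixed law with $\omega<\infty$, if $n/N\to\lambda\in(0,\infty)$, then $\sqrt n(\tilde\tau-\tau)$ is asymptotically normal with mean zero and variance*
$$\operatorname{Var}\{Y_T+\theta^\top\phi(Y)\mid S=1\}+\lambda\operatorname{Var}\big[\gamma^\top\phi(Y')\{Y_0-Y_T-\theta^\top\phi(Y)\}\mid S=0\big],$$
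*where $\theta=A^+c$ and $\gamma=(A^+)^\top a$.*

The smallest $T$ allowed by Theorem 3.4 is $\log_2K+\frac12\log_2\log_2K+O(1)$. At this $T$, and for fixed $\rho$, $\alpha$ and $\Gamma$, parts (i) and (ii) give a required sample size polynomial in $K$. The exponent is large and has not been optimized.

## 5 Numerical Illustrations

The illustrations below are exact calculations.

### 5.1 Number of Latent Types

**Table 2.** Largest number of generic types that admit a bridge, under CPTL with $g=0$.

| Trial visits $T$ | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|
| Affine bridges | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
| All bridges | 2 | 3 | 6 | 10 | 20 | 70 | 252 |

### 5.2 Exponential Disease Progression

Suppose the latent mean at week $w$ is $\beta+Ce^{-\xi w}$. The amplitude $C\ne0$ is common to all patients. The rate $\xi$ has an arbitrary density, and the level $\beta$ includes the drift.

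Take two baseline measurements $Y_1,Y_2$, and measurements $Y_3,Y_4$ at weeks 24 and 28. Let the target be week 52. With martingale-difference errors,
$$h(Y)=Y_3+Y_4-Y_1+(Y_3-Y_1)(Y_4-Y_2)/C$$
is a bridge. Indeed, with $x=e^{-24\xi}$ and $z=e^{-28\xi}$, its latent mean is
$$\beta+C(x+z-1)+C(x-1)(z-1)=\beta+Cxz .$$
No finite set of visits before week 52 admits an affine bridge, because exponentials with distinct exponents are linearly independent.

## 6 Discussions

Without an externally valid proxy, identification at regular laws reduces to the finite-dimensional equation (1). Whether it has a solution is a property of the EC population. It can therefore be studied before the trial's visit schedule is fixed.

The converse also shows what $W$ contributes in [19]. Without it, the extension mean must lie in a space of dimension at most $2^T$ determined by the trial-period means. An unrestricted extension trend in a continuous confounder therefore requires further information, such as a valid $W$.

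The drift profiles and the dependence lag must be specified in advance. Missing outcomes and semiparametric efficiency are not treated here.

## References

[1] Y. Ahn and H. Kasahara. Event-study designs for discrete outcomes with latent transition heterogeneity. arXiv:2603.07914, 2026.

[2] E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 2009.

[3] M. Arellano and S. Bonhomme. Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies*, 79, 2012.

[4] D. Arkhangelsky, S. Athey, D. Hirshberg, G. Imbens and S. Wager. Synthetic difference-in-differences. *American Economic Review*, 111, 2021.

[5] D. Arkhangelsky and D. Hirshberg. Large-sample properties of the synthetic control method under selection on unobservables. arXiv:2311.13575, 2023.

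[6] S. Athey and G. Imbens. Identification of average treatment effects in nonparametric panel models. arXiv:2503.19873, 2025.

[7] A. Bhaskara, M. Charikar, A. Moitra and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.

[8] S. Bonhomme. Functional differencing. *Econometrica*, 80, 2012.

[9] K. C. Chung and T. H. Yao. On lattices admitting unique Lagrange interpolations. *SIAM Journal on Numerical Analysis*, 14, 1977.

[10] Y. Cui, H. Pu, X. Shi, W. Miao and E. Tchetgen Tchetgen. Semiparametric proximal causal inference. *Journal of the American Statistical Association*, 119, 2024.

[11] B. Deaner. Controlling for latent confounding with triple proxies. arXiv:2204.13815, 2022.

[12] Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. *Electronic Journal of Combinatorics*, 23, 2016.

[13] S. Gordon and L. Schulman. Hadamard extensions and the identification of mixtures of product distributions. *IEEE Transactions on Information Theory*, 68, 2022.

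[14] P. Halmos. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17, 1946.

[15] G. Imbens, N. Kallus and X. Mao. Controlling for unmeasured confounding in panel data using minimal bridge functions. arXiv:2108.03849, 2021.

[16] S. Ishimaru. Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281, 2026.

[17] W. Miao, Z. Geng and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105, 2018.

[18] R. Proctor. Representations of $\mathfrak{sl}(2,\mathbb C)$ on posets and the Sperner property. *SIAM Journal on Algebraic and Discrete Methods*, 3, 1982.

[19] S. Park, S. Yang, I. Lipkovich, W. Ye and M. Shan. Proximal difference-in-differences for causal learning under confounding and outcome drift. arXiv:2611.10310, 2026.

## A Notation and Preliminaries

Write $\mathbb E_s$ for expectation in study $s$, $y^A=\prod_{t\in A}y_t$, and $\partial_b$ for the derivative in direction $b$. Subsets of separated sets are separated. Hence $\mathcal P$ is closed under translation and differentiation.

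**Lemma A.1.** *For $h\in\mathcal P$, we have $\mathbb E[h(Y)\mid U,S,Z]=h(M)$. Moreover, $h$ is a bridge if and only if, almost surely in the EC,*
$$h(M+b)=M_0+\ell(b)\qquad\text{for all }b\in B.\tag{2}$$

*Proof.* Let $t$ be the largest element of a nonempty separated set $A$. The other elements are at most $t-g-1$, so Assumption 2.2 gives
$$\mathbb E[Y^A\mid U,S,Z]=M_t\,\mathbb E[Y^{A\setminus\{t\}}\mid U,S,Z].$$
Induction on $|A|$ proves the first claim.

The left side of (1) therefore equals $\mathbb E_0[M_0+\ell(b)-h(M+b)\mid Z]$. The integrand is square-integrable by the moment condition. So (2) implies (1). Conversely, (1) and completeness give the equality in (2) almost surely for a countable dense set of $b$. Continuity extends it to all $b$. ∎

## B Proof of Theorem 3.3

**(i)** Statement (2) is a property of $\bar M^0(U)$. By positivity, it also holds for almost every $U$ in the RCT. Take $b=M^1(U)-M^0(U)$. Assumption 2.1 gives $h(M^1(U))=M^1_0(U)$, and Lemma A.1 gives $\mathbb E_1h(Y)=\tau$.

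Equation (1) involves only the observed law. The same formula therefore holds under every law in the model with that observed distribution.

**(ii)** We perturb the RCT law. From here on, $\bar M$ means $\bar M^1(U)$, and $f(y\mid u)$ is the density in (R3).

*Step 1: no $h\in\mathcal P$ satisfies $M_0=h(M)$ almost surely in the RCT.* Suppose one does. By (R2), the polynomial $m_0-h(m)$ vanishes on a set of positive measure in almost every coset, and hence on that whole coset. The coset of $\bar M^1(U)$ is also the coset of $\bar M^0(U)$. By (R1), statement (2) holds in the EC. So $h$ is a bridge, a contradiction.

*Step 2: localization.* For an event $E$, let $\mathcal S(E)$ be the set of $h\in\mathcal P$ with $M_0=h(M)$ almost surely on $E$. Suppose $E_i\uparrow E$ and every $\mathcal S(E_i)$ is nonempty. These sets are decreasing affine subspaces of a finite-dimensional space. They stabilize, so $\mathcal S(E)$ is nonempty.

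We have $M\in I^T$ almost surely. By Step 1, there are therefore a compact interval $J\subset I$ and a number $j$ such that
$$E'=\{M\in J^T,\ |M_0|\le j\}$$
has $\mathcal S(E')=\varnothing$.

Choose bounded densities $f_-,f_+$, supported in a compact interval $J'\subset I$, whose means $a_-<a_+$ satisfy $J\subseteq[a_-,a_+]$. By (R3) and the same stabilization argument, there is an $i$ such that
$$E=E'\cap\Big\{\min_{y\in (J')^T}f(y\mid U)\ge1/i\Big\}$$
has $\mathcal S(E)=\varnothing$.

Let $h^*$ minimize $\mathbb E_1[1_E\{M_0-h(M)\}^2]$ over $\mathcal P$, and put $e(U)=1_E\{M_0-h^*(M)\}$. Then $e$ is bounded, and
$$\mathbb E_1[e\,h(M)]=0\quad(h\in\mathcal P),\qquad \mathbb E_1[eM_0]=\mathbb E_1e^2>0.\tag{3}$$

*Step 3: a signed error kernel.* Put
$$\nu_0=\frac{a_+f_--a_-f_+}{a_+-a_-},\qquad \nu_1=\frac{f_+-f_-}{a_+-a_-}.$$
Then $\int\nu_0=\int y\nu_1=1$ and $\int y\nu_0=\int\nu_1=0$. Define
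$$\Lambda(y\mid m)=\sum_{A\text{ separated}}m^A\prod_{t\in A}\nu_1(y_t)\prod_{t\notin A}\nu_0(y_t).$$
This kernel integrates to one in $y$. For each fixed $y$, it belongs to $\mathcal P$ as a function of $m$.

Fix $t$ and let $F=\{\max(1,t-g),\dots,T\}$. Integrating $\Lambda$ over $y_F$ leaves only the terms with $A\cap F=\varnothing$. Call the result $G$. Integrating $y_t\Lambda$ over $y_F$ leaves only the terms with $A\cap F=\{t\}$. These sets are exactly the previous ones with $t$ added, so the result is $m_tG$. Thus
$$\int(y_t-m_t)\Lambda(y\mid m)\,dy_F=0.\tag{4}$$

*Step 4: the alternative laws.* Let $P_1$ be the RCT law of $U$, and define
$$P_\eta(du,dy)=\big\{f(y\mid u)+\eta\,e(u)\Lambda(y\mid M(u))\big\}\,dy\,P_1(du).$$
The perturbation is bounded and supported on $E\times (J')^T$. So $P_\eta$ is nonnegative for small $|\eta|$.

By (3), the $Y$-marginal is unchanged. In particular, $P_\eta$ is a probability law. Its $U$-marginal is $(1+\eta e)P_1$. Draw $Y_0$ from its original RCT law given $U$, conditionally independently of $Y$. Leave the EC unchanged.

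By (4), Assumption 2.2 holds with the same latent means. Assumptions 2.1 and 2.3 therefore persist. The observed law is the same, while the target is $\tau+\eta\,\mathbb E_1e^2$.

**(iii)** For $g=0$, the kernel $\Lambda$ is the product of the functions $\Lambda_t=\nu_0+m_t\nu_1$. On $E$, each $\Lambda_t$ is a convex combination of $f_-$ and $f_+$ with mean $m_t$.

Write $f=\prod_tf_t$. Integrating the lower bound on $f$ shows that, on $E$, each $f_t$ is uniformly bounded below on $J'$. So for some constant $c\in(0,1)$,
$$f_t=c\Lambda_t+(1-c)\tilde f_t,$$
where $\tilde f_t$ is a density with mean $m_t$.

If $|\eta e|\le c^T$, then $f+\eta e\Lambda$ is a nonnegative combination of $2^T$ product densities, all with mean $M(u)$. Add the index of the component to $U$, using a fixed index outside $E$. In the EC, let this index be uniform and independent of everything else. All assumptions persist, and the RCT outcomes are independent given the enlarged $U$. ∎

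## C Proof of Theorem 3.4

Write $\bar\mu^v=(\mu_0^v,\mu^v)$. By Lemma A.1, $\ell+d$ is a bridge exactly when
$$d(\mu^v+b)=\mu^v_0-\ell(\mu^v)\qquad\text{for all }v\text{ and all }b\in B.\tag{5}$$

Point evaluations span the dual of $\mathcal H$, so some $\kappa$ points have a nonzero evaluation determinant. This determinant is a polynomial in the points. Hence, for almost every $K$ points, the evaluation map $\mathcal H\to\mathbb R^K$ has rank $\min(K,\kappa)$.

If $K\le\kappa$, the map is onto, and (5) has a solution in $\mathcal H$. Theorem 3.3(i) gives part (i).

If $K>\kappa$, the map is injective. Suppose $d\in\mathcal P$ solves (5). Every iterated derivative of $d$ along $B$, of order at least one, vanishes at all the $\mu^v$. If any such derivative is nonzero, choose a nonzero one of maximal order. Every $\partial_b$ with $b\in B$ annihilates it, so it lies in $\mathcal H$. This contradicts injectivity, and hence $d\in\mathcal H$.

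The vector $(\mu_0^v-\ell(\mu^v))_v$ must then lie in a $\kappa$-dimensional subspace of $\mathbb R^K$ determined by $\mu^1,\dots,\mu^K$. This fails for almost every $(\mu_0^v)_v$. Fubini's theorem and Theorem 3.3(ii) give part (ii). ∎

## D Proof of Theorem 3.5

Give $\mathcal P$ the inner product in which the monomials are orthonormal. Let $\mathcal P_j$ and $\mathcal H_j$ be the homogeneous parts of degree $j$, and put $\kappa_j=\dim\mathcal H_j$. Each $\partial_b$ maps $\mathcal P_j$ into $\mathcal P_{j-1}$, so $\kappa=\sum_j\kappa_j$.

**(i)** We recall the standard argument [18]. Put $\partial=\partial_{\mathbf 1}$. On monomials, $\partial$ deletes one index in all possible ways, and its adjoint $\partial^*$ inserts one. Hence $\partial\partial^*-\partial^*\partial=T-2j$ on $\mathcal P_j$. Equivalently,
$$\|\partial^*h\|^2-\|\partial h\|^2=(T-2j)\|h\|^2\qquad(h\in\mathcal P_j).$$

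For $j>T/2$, this shows that $\partial$ is injective on $\mathcal P_j$, so $\kappa_j=0$. For $j\le T/2$, it shows that $\partial^*$ is injective on $\mathcal P_{j-1}$. Then $\partial$ maps $\mathcal P_j$ onto $\mathcal P_{j-1}$, and $\kappa_j=\binom Tj-\binom T{j-1}$. The sum telescopes.

**A counting inequality.** Let $g$ be arbitrary, and let $b_1,\dots,b_k$ be a basis of $B$. Taking orthogonal complements gives
$$\mathcal P_j=\mathcal H_j+\sum_i\partial_{b_i}^*\mathcal P_{j-1}.$$
The adjoints commute, because the derivatives do. Iterating yields
$$\dim\mathcal P_m\le\sum_{j\le m}\kappa_j\binom{m-j+k-1}{k-1}.\tag{6}$$

**(ii)** Each $\kappa_j$ is the nullity of a matrix that depends linearly on $(b_1,\dots,b_k)$. It therefore takes its minimum value $\kappa_j^*$ outside a proper algebraic set. It suffices to show that $\kappa^*=\sum_j\kappa_j^*$ has order $2^TT^{-k/2}$. Constants below depend only on $k$.

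Split the visits into $k$ blocks of nearly equal sizes $T_i$, and let $B^\circ$ be spanned by the block indicators. Its invariant space is the tensor product of the spaces in (i). Hence
$$\kappa^*\le\kappa^\circ=\prod_i\binom{T_i}{\lfloor T_i/2\rfloor}\le C\,2^TT^{-k/2}.$$

For the lower bound, note that $(\kappa_j^\circ/\kappa^\circ)_j$ is the law of a sum $J=\sum_iJ_i$ of independent variables $J_i\le\lfloor T_i/2\rfloor$. For integers $0\le x\le\lfloor T_i/2\rfloor$,
$$\mathbb P\big(\lfloor T_i/2\rfloor-J_i\ge x\big)=\frac{\binom{T_i}{\lfloor T_i/2\rfloor-x}}{\binom{T_i}{\lfloor T_i/2\rfloor}}\le\prod_{l=1}^x\Big(1-\frac{2l-1}{T_i}\Big)\le e^{-x^2/T_i}.$$
With $m=\lfloor T/2\rfloor$, this gives $\mathbb E(m-J+1)^k\le CT^{k/2}$. Therefore
$$\sum_{j\le m}\kappa_j^*(m-j+1)^k\le\sum_{j\le m}\kappa_j^\circ(m-j+1)^k\le C'2^T.$$

Apply (6) to a generic $B$, and bound its binomial coefficient by $(m-j+1)^{k-1}$. For any $R\ge1$, splitting the sum according to whether $m-j+1\le R$ gives
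$$\frac{c\,2^T}{\sqrt T}\le\binom Tm\le\kappa^*R^{k-1}+\frac{C'2^T}{R}.$$
Take $R$ to be a large enough multiple of $\sqrt T$. Then $\kappa^*\ge c_k2^TT^{-k/2}$.

**(iii)** Summing (6) over $m\le T$ gives
$$\dim\mathcal P\Big/\binom{T+k}{k}\le\kappa\le\dim\mathcal P.$$
The number $N_T=\dim\mathcal P$ of separated sets satisfies $N_T=N_{T-1}+N_{T-g-1}$, with $N_T=1$ for $T\le0$. By induction, it lies between two positive multiples of $\lambda_g^T$.

**(iv)** Here $\mathcal H$ consists of the affine functions whose gradient is orthogonal to $B$. ∎

## E Proof of Theorem 3.6

The following lemma is the interpolation argument of Chung and Yao [9].

**Lemma E.1.** *Let $p\ge1$ and $m\ge D+p-1$. Let $L_1,\dots,L_m$ be linear forms in $D\ge2$ variables, any $D$ of which are independent. Then the products of $p$ distinct forms span the homogeneous polynomials of degree $p$.*

*Proof.* We may take $m=D+p-1$. For each set $F$ of $D-1$ indices, let $z_F\ne0$ be a common zero of the forms indexed by $F$. No other $L_i$ vanishes at $z_F$. So, for $|F'|=D-1$, the product $\prod_{i\notin F'}L_i(z_F)$ is nonzero exactly when $F'=F$.

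The $\binom{D+p-1}{p}$ products are therefore independent. This number is the dimension of the space. ∎

Since $\xi$ has a density, Lemma A.1 shows that $h$ is a bridge exactly when
$$h(P_1(\xi)+\beta,\dots,P_T(\xi)+\beta)=P_0(\xi)+\beta\tag{7}$$
holds as a polynomial identity in $(\xi,\beta)$.

**(i)** After translating $h$, we may take its arguments to be the linear forms $L_t=f_t^\top\xi+\beta$. If $T\ge r+p$, apply Lemma E.1 with $D=r+1$ in each degree from $1$ to $p$. Together with the constants, this gives every polynomial of degree at most $p$ in $(\xi,\beta)$. So (7) has a solution.

If $T<r+p$, then $p\ge2$. Restrict (7) to the line $L_1=\dots=L_r=0$. The direction of this line has a nonzero $\xi$-component. On the line, the left side has degree at most $T-r<p$. The right side has degree $p$ for almost every $P_0$.

**(ii)** *Non-existence.* Fix $P_1,\dots,P_T$. Setting $\beta=0$ in (7) confines $P_0$ to a space of dimension at most $2^T$. If $h$ is affine, its slopes must sum to one, which confines $P_0$ to an affine space of dimension at most $T$. The polynomials of degree at most $q$ form a space of dimension $\binom{r+q}{r}$. Both non-existence claims follow.

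*Existence.* Identify polynomials of degree at most $q$ in $\xi$ with forms of degree $q$ in $x_0,\dots,x_r$. Put $l=\lceil\log_2q\rceil$ and $p=r(r+1)l$. Let $\mathcal L$ be spanned by the generators
$$x_i^q\qquad\text{and}\qquad x_i^{q-2^e}x_j^{2^e}\quad(i\ne j,\ 0\le e<l).$$
Its dimension $D$ is at most $r+1+p$.

We claim that every monomial of degree $pq$ is a product of $p$ generators. Let $x_i$ have the largest exponent, which is at least $pq/(r+1)=qrl$. For each $j\ne i$, write the remainder modulo $q$ of the exponent of $x_j$ in binary. For each nonzero binary digit $e$, take one generator $x_i^{q-2^e}x_j^{2^e}$.

This uses at most $rl$ generators, so their product divides the monomial. In the quotient, the exponents of the $x_j$ with $j\ne i$ are multiples of $q$, and so is the total degree. The quotient is therefore a product of pure $q$th powers. This proves the claim.

Let $m=D+p-1$, so that $2m\le4p+2r\le T$. Choose $Q_1,\dots,Q_m\in\mathcal L$, any $D$ of which are independent. Apply Lemma E.1 with a basis of $\mathcal L$ as the variables. By the claim, the products of $p$ distinct $Q_j$ span all polynomials of degree at most $pq$ in $\xi$.

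This spanning property says that a matrix with polynomial entries has full row rank. It holds for one choice of $Q_1,\dots,Q_m$ of degree at most $q$, so it holds for almost every choice. In particular, it holds for $Q_j=P_{2j}-P_{2j-1}$ for almost every $(P_1,\dots,P_T)$.

We may then write $P_0-P_T=\sum_{|A|=p}c_A\prod_{j\in A}Q_j$. The function
$$h(y)=y_T+\sum_{|A|=p}c_A\prod_{j\in A}(y_{2j}-y_{2j-1})$$
lies in $\mathcal P$ and solves (7). ∎

## F Proof of Theorem 4.2

Let $\Pi=\operatorname{diag}(\pi^0)$ and $\Delta_v=\mu_0^v-\mu_T^v$. The integrands defining $A$, $c$ and $a$ are affine in each visit separately. The conditioning argument of Lemma A.1 and the invariance of $\phi$ under level shifts give
$$A=\Psi^\top\Pi\Phi,\qquad c=\Psi^\top\Pi\Delta,\qquad a=\Phi^\top\pi^1,\qquad \tau=\mathbb E_1Y_T+\Delta^\top\pi^1 .$$

By Appendix C, $\Phi$ and $\Psi$ have rank $K$ for almost every choice of type means. In that case
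$$\theta=A^+c=\Phi^+\Delta,\qquad \gamma=(A^+)^\top a=\Psi^+\Pi^{-1}\pi^1 .$$
Consequently,
$$A\theta=c,\quad A^\top\gamma=a,\quad \tau=\mathbb E_1Y_T+a^\top\theta,\quad \|\theta\|\le2\omega,\quad\|\gamma\|\le\Gamma\omega .$$

**(i)** On $[-1,1]^T$ we have $\|\phi\|\le F:=2^{T/2}$. Put
$$L=2+\|\theta\|,\qquad R^2=\|\hat A\theta-\hat c\|^2+\|\theta\|^2/N.$$
The vector $\hat A\theta-\hat c$ averages $N$ independent centered terms of norm at most $F^2L$. So $\mathbb ER^2\le2F^4L^2/N$.

Optimality of $\hat\theta$ gives $\|\hat A\hat\theta-\hat c\|\le R$ and $\|\hat\theta\|\le\sqrt N R$. We also have
$$\mathbb E\|\hat A-A\|^2\le F^4/N,\qquad \mathbb E\|\hat c-c\|^2\le4F^2/N,\qquad \mathbb E\|\hat a-a\|^2\le F^2/n.$$

Now decompose the error as
$$\hat\tau-\tau=(\bar Y_T-\mathbb E_1Y_T)+(\hat a-a)^\top\hat\theta+\gamma^\top(A\hat\theta-c).$$
The last term is controlled by
$$\|A\hat\theta-c\|\le R+\|\hat A-A\|\sqrt NR+\|\hat c-c\|.$$
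The Cauchy–Schwarz inequality then yields
$$\mathbb E|\hat\tau-\tau|\le4F^4L\,(n^{-1/2}+\|\gamma\|N^{-1/2}).$$
Since $F^4=4^T$, $L\le2(1+\omega)$ and $\Gamma\ge1$, the stated bound follows.

**(ii)** We use leave-one-out distances, as in the smoothed analysis of [7], together with a negative-moment bound.

Let $X\in[-1,1]$ have density at most $1/\rho$. For real $u,w$, not both zero,
$$\mathbb E|u+wX|^{-1/2}\le4\rho^{-1/2}\max(|u|,|w|)^{-1/2}.\tag{8}$$
If $|u|\ge2|w|$, this holds because $|u+wX|\ge|u|/2$. Otherwise $\max(|u|,|w|)\le2|w|$, and (8) follows from
$$\sup_x\mathbb E|X-x|^{-1/2}\le\rho^{-1}\int_{-\rho/2}^{\rho/2}|t|^{-1/2}dt=2\sqrt{2/\rho}.$$

Let $h\in\mathcal P$ have coefficient norm one. Its largest coefficient has absolute value at least $2^{-T/2}$. Write $h=h_0+y_Th_1$, and apply (8) to the last coordinate. Keep whichever of $h_0,h_1$ contains the largest coefficient, and repeat. After $T$ steps,
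$$\mathbb E|h(\mu^v)|^{-1/2}\le2^{9T/4}\rho^{-T/2}.$$

Condition on all rows of $\Phi$ except row $v$. Since $K-1<\kappa$, some unit vector is orthogonal to them. It corresponds to an $h\in\mathcal H$ of coefficient norm one. The distance from row $v$ to the span of the other rows is at least $|h(\mu^v)|$. The same holds for $\Psi$.

By Markov's inequality and $K\le2^T$, the probability that any of these $2K$ distances is at most $\varepsilon$ is bounded by $2\sqrt\varepsilon\,2^{13T/4}\rho^{-T/2}$. This equals $\alpha$ when
$$\varepsilon=\tfrac14\alpha^2\rho^T2^{-13T/2}.$$

Every unit vector in $\mathbb R^K$ has a coordinate of absolute value at least $K^{-1/2}$. So, when all the distances exceed $\varepsilon$, we have $\sigma\ge\varepsilon/\sqrt K$. Then
$$\omega\le K/\varepsilon\le4\alpha^{-2}(256/\rho)^T.$$

**(iii)** With probability tending to one, $\tilde A$ has rank $K$. Also $\tilde A-A=O_P(n^{-1/2})$. The pseudoinverse is locally Lipschitz on matrices of fixed rank. Hence $\tilde\theta=\tilde A^+\hat c$ and $\tilde\gamma=(\tilde A^+)^\top\hat a$ are within $O_P(n^{-1/2})$ of $\theta$ and $\gamma$.

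Since $\tilde A^+\hat A\tilde A^+=\tilde A^+$, we have $\tilde\gamma^\top(\hat c-\hat A\tilde\theta)=0$. Adding this zero term gives
$$\hat a^\top\tilde\theta-a^\top\theta=(\hat a-a)^\top\tilde\theta+\tilde\gamma^\top\{(\hat c-c)-(\hat A-A)\tilde\theta\}-(\tilde\gamma-\gamma)^\top A(\tilde\theta-\theta).$$
Therefore
$$\tilde\tau-\tau=(\bar Y_T-\mathbb E_1Y_T)+(\hat a-a)^\top\theta+\gamma^\top(\hat c-\hat A\theta)+O_P(n^{-1}).$$
The central limit theorem for the two independent samples completes the proof. ∎
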